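\documentclass[12pt,leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\usepackage[boxruled]{algorithm2e}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{example}{Example}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\md}{md}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}

\title[Curvatures compatible with a distance matrix]{Classifying the sets of curvatures compatible with a distance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tests for latent geometry ask whether a distance matrix embeds isometrically in a space of constant curvature $\kappa$, of some dimension. We determine which sets of $\kappa$ can pass this test. They are exactly the finite unions of compact intervals and the half-lines $(-\infty,c]$. Any $m$ intervals, or any $m$ isolated values, are realized on $4m+1$ points. Half-lines come only from trees: the leaves of a weighted tree embed precisely when $\kappa$ is at most a critical value. We also show that a sample of any fixed size $K\ge6$ from a density on the hyperbolic plane can, with positive probability, be spherical but not Euclidean.
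\end{abstract}

\maketitle

\section{Introduction}

Distances between unobserved positions are used to explain social ties \citep{hoff}, the structure of large networks \citep{krioukov}, dissimilarities between shapes \citep{whpd}, and the descent of species \citep{wilson}. In each setting the analyst must decide whether the positions lie in a spherical, Euclidean, or hyperbolic space. \citet*{lcm} proposed letting the data decide. They estimate the distances among $K$ latent points and test whether an isometric embedding exists in each geometry. Their consistency results assume that the $K$ points single out one latent space. In particular, their Proposition 3.2 assumes that only one curvature in the search window admits an embedding in some dimension.

We ask what can happen without that assumption. The curvatures that admit an embedding then form an \emph{identified set}. Which subsets of the line are identified sets?

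The natural guess is that they are intervals. The angles of a triangle with fixed sides increase with the curvature, so one expects distances that fit both a sphere and a hyperbolic space to fit the flat space between them. Small configurations support the guess. \citet{wald} and \citet{berestovskii} studied four points, where, degenerate quadruples aside, the compatible curvatures form an interval. Work on larger configurations has addressed other questions. \citet{lp} characterize the five-point subsets of nonnegatively curved manifolds. \citet{wrm} observe that four equidistant points fail to identify curvature, and restore identification using a midpoint. \citet{lxz} study identification in a hyperbolic space of fixed dimension. Closest to our setting, \citet{kwh} treat the test matrix as an analytic function of curvature and expand it to first order at zero. We know of no earlier description of the identified set beyond four points.

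We make three contributions. First, we show that the guess fails as badly as analyticity allows, and we classify the identified sets (Theorem \ref{thm:class}). The idea is to find a simplex whose squared volume, as a function of curvature, vanishes to arbitrarily high order. A small change in the edge lengths then splits this zero into any prescribed pattern of roots. Second, we prove that the guess is correct for trees (Theorem \ref{thm:tree}), which the classification also requires. Third, we show that disconnected identified sets occur with positive probability even when the latent space is a plane (Theorem \ref{thm:plane}).

The rest of this section states the results, and Section \ref{sec:geo} recalls the embedding criterion. Section \ref{sec:construct} constructs the bounded identified sets and Section \ref{sec:tree} treats trees. Section \ref{sec:ex} gives examples and Section \ref{sec:concl} lists open questions. The proofs are collected in Appendix \ref{sec:proofs}.

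\subsection{The Identification Problem}
Let $\M^p(\kappa)$ be the $p$-dimensional sphere, Euclidean space, or hyperbolic space of curvature $\kappa$, with its geodesic distance. For the distance matrix $D$ of a metric space with $K\ge2$ points, define
\[
\I(D):=\{\kappa\in\R:\ D\text{ embeds isometrically in }\M^p(\kappa)\text{ for some }p\}.
\]
For $\kappa\in\I(D)$, let $p_{\min}(\kappa)$ be the least such $p$. Below, a single point counts as a compact interval, and a finite union may be empty.

\begin{thm}[Classification of identified sets]\label{thm:class}
A set $\mathcal S\subset\R$ equals $\I(D)$ for some $D$ if and only if it is a finite union of compact intervals or a half-line $(-\infty,c]$. If $\mathcal S$ is a union of $m\ge1$ disjoint compact intervals, then $D$ can be chosen with $K=4m+1$, with $p_{\min}=4m-1$ at their endpoints and $p_{\min}=4m$ in their interiors.
\end{thm}

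\begin{thm}[Critical curvature of a tree]\label{thm:tree}
Let $D$ contain the distances between the $K\ge3$ leaves of a finite tree with positive edge lengths. There is $\kappa_c\in\R$ such that $\I(D)=(-\infty,\kappa_c]$. Moreover, $p_{\min}(\kappa)=K-1$ for $\kappa<\kappa_c$, and $p_{\min}(\kappa_c)=K-2$. Apart from these matrices and those of subsets of a line, every $D$ has a bounded identified set.
\end{thm}

Trees embed \emph{approximately} in a sufficiently curved hyperbolic plane \citep{sarkar}, and \citet{pv} give asymptotically isometric embeddings by matrix completion. Ultrametrics embed exactly in Euclidean space, where they need dimension $K-1$ \citep{lemin}. Theorem \ref{thm:tree} describes exact embeddings for all trees and all curvatures.

\subsection{Consequences for the Latent Space Model}
In the model of \citet{lcm}, nodes have i.i.d.\ positions $z_i\in\M^p(\kappa)$ and independent i.i.d.\ effects $\nu_i$. Given these, nodes $i$ and $j$ link independently with probability $\Lambda\{\nu_i+\nu_j-d(z_i,z_j)\}$. The graph depends on the positions only through their distances. Placing equal mass on the points supplied by Theorem \ref{thm:class} therefore gives the following.

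\begin{cor}[Observationally equivalent geometries]
Let $\kappa_1,\dots,\kappa_m$ be any distinct real numbers and let $p=4m-1$. There are position distributions on $\M^p(\kappa_1),\dots,\M^p(\kappa_m)$, each with $p+2$ support points and minimal dimension $p$, that generate the same random graph for every number of nodes, every link function, and every distribution of effects.
\end{cor}

These distributions are discrete and their dimension grows with $m$. The interval property also fails for continuous distributions in low dimension.

\begin{thm}[Hyperbolic and spherical, but not Euclidean]\label{thm:plane}
Let $\kappa^\star<0$, $p\ge2$, and $K\ge\binom{p+2}{2}$. Every ball in $\M^p(\kappa^\star)$ contains a nonempty open set of $K$-point configurations for which $\I(D)$ contains a positive number but does not contain $0$.
\end{thm}

Thus, if the positions have a density that is positive on a ball, then with positive probability the spherical and hyperbolic null hypotheses both hold while the Euclidean one fails. This does not contradict the theorems of \citet{lcm}, which assume identification. It shows that identification does not hold almost surely, at any fixed $K$, when the dimension is left free, as it is in their three hypothesis tests.

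\section{Overview of Geometry and the Embedding Criterion}\label{sec:geo}

\subsection{Trigonometry in Curvature $\kappa$}
Write
\[
\cs t=\cos(\sqrt\kappa\,t),\qquad \sn t=\frac{\sin(\sqrt\kappa\,t)}{\sqrt\kappa},\qquad
\md t=\frac{1-\cs t}{\kappa}=\sum_{r\ge1}\frac{(-\kappa)^{r-1}t^{2r}}{(2r)!},
\]
adding a subscript $\kappa$ when needed. These functions are entire in $(\kappa,t)$, and at $\kappa=0$ they equal $1$, $t$, and $t^2/2$. They satisfy $\cs^2t+\kappa\sn^2t=1$ and
\begin{equation}\label{eq:add}
\md(t\pm u)=\md t+\md u-\kappa\md t\md u\pm\sn t\sn u.
\end{equation}

\subsection{The Test Matrix}
Label the points $x_0,\dots,x_{K-1}$ and call $x_0$ the anchor. For $1\le i,j<K$, put
\begin{equation}\label{eq:gram}
\Gamma_\kappa(D)_{ij}:=\md d_{0i}+\md d_{0j}-\kappa\md d_{0i}\md d_{0j}-\md d_{ij}.
\end{equation}
For $\kappa\ne0$, this is the Schur complement of the anchor entry in the test matrix $\kappa^{-1}\cos(\sqrt\kappa D)$ of \citet{lcm}. Here and below, functions act on $D$ entrywise. The next criterion is classical \citep{schoenberg}. For formulations covering all three geometries, see \citet[Theorem 4]{kwh} and \citet[Section 1.2]{pv}.

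\begin{lem}\label{lem:embed}
A symmetric matrix $D$ with zero diagonal and positive off-diagonal entries is realized by points of $\M^p(\kappa)$ if and only if $\kappa\max d_{ij}^2\le\pi^2$, $\Gamma_\kappa(D)\succeq0$, and $\operatorname{rank}\Gamma_\kappa(D)\le p$.
\end{lem}

Indeed, by the law of cosines, $\Gamma_\kappa(D)$ is the Gram matrix of the vectors $\sn(d_{0i})e_i$, where $e_i$ is a unit direction from $x_0$ to $x_i$. Any point may serve as the anchor. We also use the scaling rule $\I(cD)=c^{-2}\I(D)$.

\section{Constructing a Distance Matrix from an Arbitrary Bounded Identified Set}\label{sec:construct}

\subsection{A Family of Pyramids}
Let $N=2m$. The points are an apex $o$, which is the anchor, and base vertices $j\in\mathbb Z/2N\mathbb Z$ with angles $\theta_j=\pi j/N$. The parameters are $h=(h_2,\dots,h_N)$, $\eta\in\R$, and a small $\epsilon>0$. With $h_1=1$ and $H(y)=\sum_{k=1}^Nh_ky^k$, define $D=D(h,\eta,\epsilon)$ by
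\begin{equation}\label{eq:pyramid}
\begin{aligned}
d_{ij}^2&=U(\theta_i-\theta_j),\qquad U(\theta):=2H(\epsilon)-H(\epsilon e^{\mathrm i\theta})-H(\epsilon e^{-\mathrm i\theta}),\\
d_{oj}^2&=\epsilon+(h_2+\tfrac1{12})\epsilon^2+(-1)^j\eta\,\epsilon^{m+1}.
\end{aligned}
\end{equation}
This perturbs a regular polygon of radius $\sqrt\epsilon$ together with its center. As in the flat limit of kernel matrices \citep{bu}, the eigenvalues separate by powers of $\epsilon$. Their leading coefficients are the polynomials
\[
L_k(\kappa):=\sum_{r=1}^k\frac{\kappa^{r-1}}{(2r)!}\,[y^k]H(y)^r,
\]
where $[y^k]$ extracts a coefficient. In what follows, $O(\epsilon^k)$ stands for $\epsilon^k$ times an entire function of $(\kappa,h,\eta,\epsilon)$.

\begin{prop}[Spectrum of a pyramid]\label{prop:spec}
The matrix $\Gamma_\kappa(D)/(2N)$ is orthogonally similar to the direct sum of the scalars $\lambda_k=\epsilon^k\{L_k(\kappa)+O(\epsilon)\}$, $1\le k<N$, each taken twice, and the block
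\[
B=\begin{pmatrix}
\epsilon^2\{(1-\kappa)/12+O(\epsilon)\}&\epsilon^{m+1}\{\eta/2+O(\epsilon)\}\\
\epsilon^{m+1}\{\eta/2+O(\epsilon)\}&\epsilon^N\{2L_N(\kappa)+O(\epsilon)\}
\end{pmatrix}.
\]
\end{prop}

Consequently $\Phi:=-6(2N)!\,\epsilon^{-N-2}\det B$ is entire. At $\epsilon=0$ it is a monic polynomial of degree $N$ in $\kappa$:
\begin{equation}\label{eq:phi}
\Phi|_{\epsilon=0}=(\kappa-1)\,(2N)!\,L_N(\kappa)+\tfrac32(2N)!\,\eta^2.
\end{equation}

\subsection{Prescribing the Roots}
We want \eqref{eq:phi} to equal $\kappa^N$. This determines $h$, and the construction works because the resulting $h_k=2L_k(0)$ are all positive.

\begin{prop}[A root of order $N$]\label{prop:base}
There are $h^\circ$ and $\eta^\circ>0$, with every $h_k^\circ>0$ and $h_2^\circ\le1/12$, at which \eqref{eq:phi} equals $\kappa^N$. The map from $(h,\eta)$ to the $N$ lower coefficients of \eqref{eq:phi} has invertible derivative there.
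\end{prop}

The expansions are not uniform over unbounded sets of curvatures, so distant curvatures are excluded by comparison arguments.

\begin{prop}[Excluding distant curvatures]\label{prop:far}
If $(h,\eta)$ is near $(h^\circ,\eta^\circ)$ and $\epsilon>0$ is small, then $D(h,\eta,\epsilon)$ embeds in no $\M^p(\kappa)$ with $|\kappa|\ge2$.
\end{prop}

Algorithm \ref{alg} assembles these pieces. We prove in the appendix that it succeeds for all sufficiently small $t$ and $\epsilon$.

\begin{algorithm}
{\small Input: disjoint intervals $[\alpha_j,\alpha_j']$, $1\le j\le m$, and small $t,\epsilon>0$.
\begin{enumerate}
\item Form $P(\kappa)=\prod_j(\kappa-t\alpha_j)(\kappa-t\alpha_j')$.
\item Find $(h,\eta)$ near $(h^\circ,\eta^\circ)$ such that the zeros of $\Phi$ in the disc $|\kappa|<2$ are those of $P$, with multiplicity.
\item Return $\sqrt t\,D(h,\eta,\epsilon)$.
\end{enumerate}}
\caption{Realizing a Prescribed Identified Set}\label{alg}
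\end{algorithm}

The number of points must grow with $m$.

\begin{prop}\label{prop:lower}
If $\binom K2<2m$, then for Lebesgue-almost every choice of endpoints, a union of $m$ disjoint intervals is not the identified set of any $K$ points.
\end{prop}

\section{Identifying Curvature using only Tree Distances}\label{sec:tree}

Let $T$ be a metric tree with leaves $x_0,\dots,x_{K-1}$, where $K\ge3$, and with no vertices of degree two. We regard its edges as line segments. Let $T^\circ$ be $T$ without its leaves, and let $D$ contain the distances between leaves.

\begin{prop}[Very negative curvature]\label{prop:neg}
Let $\ell$ be the least length of an edge at a leaf. If $s\ge\log(K+1)/(2\ell)$, then $-s^2\in\I(D)$. Also, $\kappa\max d_{ij}^2<\pi^2$ for every $\kappa\in\I(D)$.
\end{prop}

It remains to show that an embedding, once lost as $\kappa$ increases, never returns. We do this by proving that a zero eigenvalue of $\Gamma_\kappa\succeq0$ is always simple and has negative derivative in $\kappa$.

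\subsection{Extending a Null Vector to the Tree}
Given $b\in\R^{K-1}$, set $a_i=b_i$ for $i\ge1$, $a_0=-\sum_ib_i\cs d_{0i}$, and $\mu=\sum_ib_i\md d_{0i}$. Then $\sum_{i\ge0}a_i=\kappa\mu$. For $y\in T$, define
\[
F(y)=\mu-\sum_{i\ge0}a_i\md d(x_i,y),\qquad G(y)=\sum_{i\ge0}a_i\sn d(x_i,y).
\]
By \eqref{eq:gram}, $F(x_0)=0$ and $F(x_j)=(\Gamma_\kappa b)_j$ for $j\ge1$. Primes denote derivatives along edges. For a vertex $v$, put $\omega_v=\deg v-2$ and let $\Delta f(v)$ be the sum of the derivatives of $f$ in the directions leaving $v$. Exactly one of these directions approaches $x_i$, unless $v=x_i$. Hence
\begin{equation}\label{eq:system}
\begin{aligned}
F''&=-\kappa F,&\quad \Delta F(v)&=-\omega_vG(v),\\
G''&=-\kappa G,&\quad \Delta G(v)&=\kappa\omega_vF(v)+2a_v,
\end{aligned}
\end{equation}
where $a_v=a_i$ if $v=x_i$ and $a_v=0$ at branch vertices. These equations are a version of the sparse inverse formulas for distance matrices and exponential distance matrices of trees \citep{gl,blp}.

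\begin{lem}[Derivative in curvature]\label{lem:deriv}
If $\Gamma_\kappa b=0$, then
\[
2\,b^\top(\partial_\kappa\Gamma_\kappa)\,b=\sum_v\omega_vF(v)^2-2\int_TFG.
\]
\end{lem}

\subsection{Determining the Sign}
The first step is a positivity statement of Perron--Frobenius type.

\begin{prop}[Positivity]\label{prop:pos}
Let $\kappa\in\I(D)$ and $\Gamma_\kappa b=0$ with $b\ne0$. After replacing $b$ by $-b$ if necessary, $F>0$ on $T^\circ$, while $G>0$ and $w:=G^2+\kappa F^2>0$ on all of $T$. On every edge, $|(FG)'|\le G^2-\kappa F^2$.
\end{prop}

In polar coordinates for $(G,F)$, the function $2FG$ is then a derivative plus two nonnegative terms. Integration gives the sign we need.

\begin{prop}\label{prop:ineq}
In the setting of Proposition \ref{prop:pos}, $2\int_TFG>\sum_v\omega_vF(v)^2$.
\end{prop}

\section{Examples}\label{sec:ex}

\begin{example}[Nine points]
For $m=2$, Proposition \ref{prop:base} gives
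\[
h^\circ=\Big(\frac1{168},\frac{79}{282240},\frac1{20160}\Big),\qquad(\eta^\circ)^2=\frac1{60480}.
\]
Then $8!\,L_4=1+\kappa+\kappa^2+\kappa^3$, and \eqref{eq:phi} equals $\kappa^4$. With input $\{-1,1\}$, Algorithm \ref{alg} returns nine points that embed in $\M^7(1)$ and in $\M^7(-1)$, and at no other curvature in any dimension.
\end{example}

\begin{example}[A star]
Take a star with edges of lengths $1,1,1,r$. Its leaves form an equilateral triangle of side $2$ together with a point at distance $1+r$ from each corner. They are Euclidean exactly when $1+r\ge2/\sqrt3$, and planar at equality. By Theorem \ref{thm:tree}, $\kappa_c$ has the sign of $1+r-2/\sqrt3$. In particular, when $1+r\le2/\sqrt3$ they embed in no sphere.
\end{example}

\section{Conclusion}\label{sec:concl}

A bounded identified set is closed and has finitely many components, and it obeys no other restriction. A search for a curvature at which the test matrix is singular and positive semidefinite may therefore have any number of exact solutions, of both signs. Rejecting the Euclidean hypothesis does not reduce the problem to a choice between two incompatible alternatives. For tree distances, in contrast, one number summarizes all three embedding tests.

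Three questions remain. The number of points needed to realize every union of $m$ intervals lies between $2\sqrt m$ and $4m+1$, and we do not know its order. Six points can have a disconnected identified set, by Theorem \ref{thm:plane}, and we do not know whether five can. Finally, our constructions are perturbative. It would be useful to know how the probability in Theorem \ref{thm:plane} depends on $K$, and how often such gaps are visible above sampling noise.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs for the Construction (Section \ref{sec:construct})}

\begin{proof}[Proof of Proposition \ref{prop:spec}]
The matrix $(-\md d_{ij})/(2N)$ on the base is circulant. Its eigenvalue at the frequencies $\pm k$ is
\[
\lambda_k=\frac1{2N}\sum_je^{-\mathrm ik\theta_j}\sum_{r\ge1}\frac{\kappa^{r-1}}{(2r)!}\{-U(\theta_j)\}^r,\qquad0\le k\le N.
\]
The inner series is a sum of monomials $\epsilon^le^{\mathrm iq\theta}$ with $|q|\le l$. For $l\ge1$, the monomial with $q=l$ arises only from powers of $H(\epsilon e^{\mathrm i\theta})$, so its coefficient is $L_l(\kappa)$. The same holds for $q=-l$. Averaging over $j$ keeps the terms with $q\equiv k\pmod{2N}$. This gives the stated $\lambda_k$ for $1\le k<N$. For $k=N$, both $q=N$ and $q=-N$ survive, so $\lambda_N=\epsilon^N\{2L_N+O(\epsilon)\}$. The averages of $U$ and $U^2$ are $2H(\epsilon)$ and $6\epsilon^2+O(\epsilon^3)$, so
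\[
\lambda_0=-\epsilon-h_2\epsilon^2+\kappa\epsilon^2/4+O(\epsilon^3).
\]

Next write $\md d_{oj}=g+(-1)^j\delta$. By \eqref{eq:pyramid},
\[
2g=\epsilon+\Big(h_2+\frac{1-\kappa}{12}\Big)\epsilon^2+O(\epsilon^3),\qquad\delta=\epsilon^{m+1}\{\eta/2+O(\epsilon)\}.
\]
The first three terms of \eqref{eq:gram} act only on the frequencies $0$ and $N$. The block on these two frequencies is
\[
B=\begin{pmatrix}\lambda_0+2g-\kappa g^2&\delta(1-\kappa g)\\ \delta(1-\kappa g)&\lambda_N-\kappa\delta^2\end{pmatrix}.
\]
Substituting the expansions gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:base}]
Let $q_i=(2N-2i-1)!/(2N-1)!$ for $0\le i<N$, and $q_i=q_{N-1}$ for $i\ge N$. For $1\le i<N$ we have $q_i/q_{i-1}=1/\{(2N-2i+1)(2N-2i)\}$. So the sequence is positive and log-convex, with $q_0=1$. The theorem of \citet{kaluza} states that, for such a sequence and $q(u)=\sum q_iu^i$, the formal series $1-1/q$ has nonnegative coefficients. Therefore so does
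\[
\varphi:=q^{1/N}=\{1-(1-1/q)\}^{-1/N}=1+(q_1/N)u+\cdots.
\]
Let $H^\circ(y)=\sum_kh_k^\circ y^k$ solve $H^\circ=y\,\varphi(H^\circ)$. Lagrange inversion gives
\[
[y^k](H^\circ)^r=\frac rk\,[u^{k-r}]\varphi(u)^k.
\]
Taking $r=1$ shows that $h_1^\circ=1$, that every $h_k^\circ$ is positive, and that $h_2^\circ=q_1/N\le1/12$. Taking $k=N$ gives
\[
[y^N](H^\circ)^r=\frac rNq_{N-r}=\frac{(2r)!}{(2N)!},\qquad1\le r\le N.
\]
Truncating $H^\circ$ at degree $N$ does not change these coefficients. Hence $(2N)!L_N=1+\kappa+\dots+\kappa^{N-1}$. Choose $\eta^\circ>0$ with $\frac32(2N)!(\eta^\circ)^2=1$. Then \eqref{eq:phi} equals $\kappa^N$.

For $1\le r<N$, the coefficient $[y^N]H^r$ equals $rh_{N-r+1}$ plus a polynomial in $h_2,\dots,h_{N-r}$. So the map from $h$ to the lower coefficients of $L_N$ has a nonsingular triangular derivative. Division with remainder by $\kappa-1$ is an affine bijection, and $\eta^\circ\ne0$. This proves the last assertion.
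\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:far}]
The base vertices $0,m,2m,3m$ have four equal sides $d_1$ and two equal diagonals $d_2$, where
\[
d_1^2=2\epsilon+4h_2\epsilon^2+O(\epsilon^3),\qquad d_2^2=4\epsilon+O(\epsilon^3).
\]
Suppose they embed at curvature $-s^2<0$. Their matrix $\cosh(sd_{ij})$ then has exactly one positive eigenvalue, which belongs to the constant vector. The eigenvector $(1,-1,1,-1)$ gives $1-2\cosh sd_1+\cosh sd_2\le0$, that is, $\md d_2/\md d_1\le2$. But
\[
2\md d_1-\md d_2=(4h_2+\kappa/3)\epsilon^2+O(\epsilon^3)
\]
is negative at $\kappa=-2$, since $h_2^\circ\le1/12$. The ratio $\md d_2/\md d_1=\sinh^2(sd_2/2)/\sinh^2(sd_1/2)$ increases with $s$, because $d_2>d_1$ and $t\coth t$ is increasing. This excludes every $\kappa\le-2$.

For $\kappa\ge2$ we use the argument behind the inequality of \citet{ls}. Suppose $D$ embeds, and let $e_j$ be a unit direction from $o$ to vertex $j$. By Toponogov's comparison theorem, the angle between $e_i$ and $e_j$ is at least the corresponding angle of the triangle with the same sides in $\M^2(2)$. Since $\sn_2d_{oj}>0$,
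\[
0\le\Big|\sum_j\sn_2(d_{oj})\,e_j\Big|^2\le\sum_{i,j}\Gamma_2(D)_{ij}=(2N)^2B_{11}|_{\kappa=2}.
\]
The right side is negative by Proposition \ref{prop:spec}, a contradiction.
\end{proof}

\begin{proof}[Proof that Algorithm \ref{alg} succeeds]
At $(h^\circ,\eta^\circ,0)$ we have $\Phi=\kappa^N$. By Rouch\'e's theorem, for nearby real parameters $\Phi$ has exactly $N$ zeros in $|\kappa|<2$ and none on $|\kappa|=2$. Let $\Pi$ be the monic polynomial with these zeros. Its coefficients are real. They are analytic in the parameters, because power sums of the zeros are contour integrals. The quotient $\Phi/\Pi$ has no zero on $[-2,2]$ and is positive at $2$, so it is positive throughout that interval.

At $\epsilon=0$ we have $\Pi=\Phi$. By Proposition \ref{prop:base} and the inverse function theorem, $(h,\eta,\epsilon)\mapsto(\Pi,\epsilon)$ is a local diffeomorphism at $(h^\circ,\eta^\circ,0)$. As $t\to0$, the polynomial $P$ tends to $\kappa^N$. So $\Pi=P$ has a solution for all small $t,\epsilon>0$, and the solution tends to $(h^\circ,\eta^\circ)$ as $t,\epsilon\to0$. The squared distances \eqref{eq:pyramid} between distinct points are then positive and tend to zero.

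Let $\mathcal S$ be the union of the input intervals, so that $\{P\le0\}=t\mathcal S$. If $\kappa\in[-2,2]\setminus t\mathcal S$, then $\det B<0$ and there is no embedding. Proposition \ref{prop:far} excludes $|\kappa|\ge2$. If $\kappa\in t\mathcal S$, then $\det B\ge0$. Such a $\kappa$ is close to $0$, so $B_{11}>0$. Also $\lambda_k>0$ for $1\le k<N$, because $L_k(0)=h_k/2$ is close to $h_k^\circ/2>0$. Thus $\Gamma_\kappa\succeq0$, with rank $2N-1$ at the roots of $P$ and rank $2N$ elsewhere in $t\mathcal S$.

By Lemma \ref{lem:embed}, $D(h,\eta,\epsilon)$ embeds exactly for $\kappa\in t\mathcal S$, and in particular it is a metric. The rescaled matrix has identified set $\mathcal S$ and the dimensions stated in Theorem \ref{thm:class}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
By Lemma \ref{lem:embed}, $\I(D)$ is defined by finitely many inequalities $g(\kappa,D)\ge0$ with $g$ entire. The functions $g$ are the principal minors of $\Gamma_\kappa(D)$ and the $\pi^2-\kappa d_{ij}^2$. Each endpoint of $\I(D)$ is a zero of finite order of some $g(\cdot,D)$, and hence a simple zero of some $\partial_\kappa^jg(\cdot,D)$. Fix a pair $(g,j)$ for each of the $2m$ endpoints. By the implicit function theorem, the tuples consisting of $D$ and $2m$ such simple zeros form a manifold of dimension $\binom K2$. Its projection to $\R^{2m}$ is a null set. There are only countably many choices of the pairs.
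\end{proof}

\subsection{Proofs for Trees (Section \ref{sec:tree})}

\begin{proof}[Proof of Proposition \ref{prop:neg}]
Fix a branch vertex $o$. Let $u_i=e^{sd(o,x_i)}$, and let $\mathbf 1_i$ be the indicator of the path from $o$ to $x_i$. Then
\[
u_iu_j-e^{sd_{ij}}=u_iu_j\int_T2s\,e^{-2sd(o,y)}\,\mathbf 1_i(y)\mathbf 1_j(y)\,dy.
\]
Each edge contributes a positive semidefinite matrix. The edge at $x_i$ contributes only to the $i$th diagonal entry, and contributes at least $e^{2s\ell}-1\ge K$. The entries of $e^{-sD}$ lie in $(0,1]$, so $e^{-sD}\preceq KI$. Hence $2\cosh(sD)\preceq uu^\top$, and $\cosh(sD)$ has at most one positive eigenvalue. The Schur complement of its anchor entry, which is $-s^2\Gamma_{-s^2}$, is therefore negative semidefinite. Lemma \ref{lem:embed} gives $-s^2\in\I(D)$.

If $\kappa\in\I(D)$ and $\kappa d_{ij}^2=\pi^2$, then $x_i$ and $x_j$ are antipodal. A third leaf $x_k$ would satisfy $d_{ik}+d_{kj}=d_{ij}$, which is impossible.
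\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:deriv}]
Hold $b$ fixed, let $\kappa$ vary in the definitions of $a$, $F$, and $G$, and write a dot for $\partial_\kappa$. Put $E(f,g)=\int_T(f'g'-\kappa fg)$. For $f$ continuous on $T$ and smooth on edges, \eqref{eq:system} and integration by parts give
\begin{align}
E(F,f)&=\sum_v\omega_vGf,\label{eq:g1}\\
E(G,f)&=-\kappa\sum_v\omega_vFf-2\sum_ia_if(x_i).\label{eq:g2}
\end{align}
Let $Z=\sum_v\omega_v(G\dot G+\kappa F\dot F)$. Differentiate \eqref{eq:g1} with $f$ fixed, set $f=G$, and compare with \eqref{eq:g2} at $f=\dot F$. This gives
\[
-2\sum_ia_i\dot F(x_i)=\int_TFG+Z.
\]
Now differentiate \eqref{eq:g2} with $f$ fixed and set $f=F$, which vanishes at the leaves. Comparing with \eqref{eq:g1} at $f=\dot G$ gives $Z=\int_TFG-\sum_v\omega_vF^2$. Finally, $\sum_ia_i\dot F(x_i)=b^\top\dot\Gamma_\kappa b$.
\end{proof}

The proof of Proposition \ref{prop:pos} uses an auxiliary matrix. For $y\in T^\circ$, put $\delta_i=d(x_i,y)$ and
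\[
R(y)_{ij}=\md(\delta_i+\delta_j)-\md d_{ij},\qquad0\le i,j<K.
\]
An entry vanishes when $y$ separates $x_i$ from $x_j$. So $R(y)$ is block diagonal, with one block $R_A$ for the set $A$ of leaves in each component of $T\setminus\{y\}$.

\begin{lem}\label{lem:R}
If $\kappa\in\I(D)$, then every block $R_A$ is positive definite. If in addition $\kappa=-s^2<0$, then $u_+^\top R_A^{-1}u_->0$, where $u_\pm=(e^{\pm s\delta_i})_{i\in A}$.
\end{lem}

\begin{proof}
We use induction on $|A|$, for all $y$ simultaneously. If $A=\{i\}$, then $R_A=2\sn^2\delta_i>0$ and both claims hold. Otherwise let $v$ be the branch vertex of the component nearest to $y$, and put $r_i=d(x_i,v)$. For real $t$, define
\[
Q(t)=\big(\md(r_i+r_j+2t)-\md d_{ij}\big)_{i,j\in A},\qquad\sigma(t)=\big(\sn(r_i+t)\big)_{i\in A}.
\]
Then $R_A=Q(t_0)$ with $t_0=d(v,y)$. The matrix $Q(0)$ is a direct sum of smaller blocks of $R(v)$, so it is positive definite. Choose a leaf $x_k$ outside $A$ and let $t_1=d(v,x_k)>t_0$. By \eqref{eq:add}, $Q(t_1)-\sigma(t_1)\sigma(t_1)^\top$ is a principal submatrix of the test matrix anchored at $x_k$. Hence $Q(t_1)\succeq0$.

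Again by \eqref{eq:add}, $Q(t)-2\sigma(t)\sigma(t)^\top$ does not depend on $t$. Since $\cs^2t+\kappa\sn^2t=1$, it follows that $\det Q(t)$ is a nonzero quadratic form in $(\cs t,\sn t)$. Fix $i\in A$. The interval $[-r_i,t_1]$ has length $d_{ik}$, and $\kappa d_{ik}^2<\pi^2$. So $t\mapsto[\cs t:\sn t]$ is an injective immersion of this interval in the projective line. Therefore $\det Q$ has at most two zeros there, counted with multiplicity.

One zero lies in $[-r_i,0)$, because $Q(0)\succ0$ while $Q(-r_i)_{ii}=0$. A zero in $(0,t_1)$ would thus be simple and would be the only one in $(0,t_1]$. That would force $\det Q(t_1)<0$, which is false. Hence $Q(t)\succ0$ on $[0,t_0]$.

For $\kappa=-s^2$, put $u_\pm(t)=(e^{\pm s(r_i+t)})_{i\in A}$ and $\vartheta(t)=u_+^\top Q^{-1}u_-$. Since $Q'=(u_+u_+^\top-u_-u_-^\top)/s$,
\[
\vartheta'=-s^{-1}\big(u_+^\top Q^{-1}u_+-u_-^\top Q^{-1}u_-\big)\,\vartheta\quad\text{on }[0,t_0].
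\]
So $\vartheta$ keeps its sign, and $\vartheta(0)>0$ by induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pos}]
Fix $y\in T^\circ$, and let $c=(\cs\delta_i)$ and $\sigma=(\sn\delta_i)$. Then $c^\top a=\kappa F(y)$ and $\sigma^\top a=G(y)$. Since $F$ vanishes at the leaves, $\sum_ja_j\md d_{ij}=\mu$ for every $i$. Together with \eqref{eq:add} and $\sum_ja_j=\kappa\mu$, this gives
\begin{equation}\label{eq:Ra}
R(y)\,a=G(y)\,\sigma-F(y)\,c.
\end{equation}
By Lemma \ref{lem:R}, $G^2-\kappa F^2=a^\top Ra>0$ on $T^\circ$.

Let $y$ be interior to an edge, let $A$ be the set of leaves on one side, and differentiate in the direction away from $A$. Then $\sigma_A^\top a_A=(G-F')/2$ and $c_A^\top a_A=(\kappa F+G')/2$. So \eqref{eq:Ra} gives
\[
0\le2a_A^\top R_Aa_A=G^2-\kappa F^2-(FG)'.
\]
Using both sides proves the bound on $|(FG)'|$.

We next show that $w>0$ and $G\ne0$ on $T^\circ$. For $\kappa\ge0$ this follows from $G^2>\kappa F^2$. Let $\kappa=-s^2<0$ and suppose that $w(y)=0$. Then $G=\pm sF$ and $F\ne0$ at $y$. With $u_\pm=c\pm s\sigma$, we get $Ra=-Fu_\mp$ and $u_\pm^\top a=0$. Hence $u_+^\top R^{-1}u_-=0$, contrary to Lemma \ref{lem:R}. So $w$ has constant sign on $T^\circ$.

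At a leaf, $F=0$ and, by \eqref{eq:system}, the inward slope of $F$ equals $G$. Therefore
\begin{equation}\label{eq:leaf}
G(x_i)=0\quad\Longrightarrow\quad F\equiv0\text{ on the edge at }x_i.
\end{equation}
If $w<0$ on $T^\circ$, then $G(x_0)^2=w(x_0)\le0$. By \eqref{eq:leaf}, $w=G^2\ge0$ on the edge at $x_0$, a contradiction. So $w>0$, and hence $G\ne0$, on $T^\circ$. For either sign of $\kappa$, choose the sign of $b$ so that $G>0$ on $T^\circ$.

The ratio $F/G$ extends continuously to $T$ with value $0$ at the leaves, using \eqref{eq:leaf} if $G$ vanishes there. It is constant or strictly monotone on each edge, because $F'G-FG'$ is constant on the edge. At a branch vertex, \eqref{eq:system} gives $\Delta(F/G)=-\omega_vw/G^2<0$. So the minimum of $F/G$ is attained at a leaf and at no branch vertex. Thus $F/G>0$ at all branch vertices. Every edge has a branch vertex as an endpoint, so $F>0$ on $T^\circ$. By \eqref{eq:leaf}, $G$ and $w$ are positive at the leaves as well.
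\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ineq}]
By Proposition \ref{prop:pos}, we can write $G=\sqrt w\cs\tau$ and $F=\sqrt w\sn\tau$. Here $\tau=0$ at the leaves, $\tau>0$ on $T^\circ$, and $2\tau\sqrt\kappa<\pi$ if $\kappa>0$. The quantity $w\tau'=F'G-FG'$ is constant on each edge. By \eqref{eq:system}, $\Delta\tau(v)=-\omega_v$ at every vertex. With $S=\sn2\tau$ and $C=\cs2\tau$, we have $2FG=wS$ and $G^2-\kappa F^2=wC$.

Define two functions of $\tau$ by
\[
\chi=\frac{2\tau-S}{2\kappa S},\qquad\beta=\frac{2\tau-SC}{\kappa S^2},
\]
with the limits $\chi=\tau^2/3$ and $\beta=4\tau/3$ at $\kappa=0$. Both extend smoothly to $\tau=0$ with value $0$. Their derivatives $\chi_\tau$ and $\beta_\tau$ satisfy
\begin{equation}\label{eq:ids}
\sn^2\tau+\chi=\tfrac12\beta S,\qquad\chi_\tau+\beta C=S,\qquad\beta_\tau S=4\chi_\tau.
\end{equation}
The first two identities follow by substitution, using $\chi_\tau=(S-2\tau C)/(\kappa S^2)$. The third follows by differentiating the first and applying the second. Also $\chi_\tau=S^{-2}\int_0^{2\tau}t\sn t\,dt>0$ for $\tau>0$. Hence $\chi\ge0$, and $\beta\ge0$ by the first identity.

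Orient every edge toward $x_0$, and on each edge put
\[
\Psi=F^2+w\chi\,(1-\tau')=\beta FG-\chi\,w\tau'.
\]
Since $w\tau'$ is constant, \eqref{eq:ids} gives $\Psi'=\beta(FG)'+w\chi_\tau(2\tau'-\tau'^2)$. Therefore
\begin{equation}\label{eq:key}
2FG-\Psi'=\beta\,\{G^2-\kappa F^2-(FG)'\}+w\chi_\tau\,(1-\tau')^2.
\end{equation}
Both terms on the right are nonnegative, the first by Proposition \ref{prop:pos}. The second is positive at points of $T^\circ$ near $x_0$, because $\tau'(x_0)=-1$.

It remains to integrate $\Psi'$. At the leaves $\Psi=0$. A branch vertex $v$ has $\omega_v+1$ incoming edges and one outgoing edge, and $\Delta\tau(v)=-\omega_v$ says that $\sum_{\rm in}(1-\tau')=(1-\tau')_{\rm out}$. So $\sum_{\rm in}\Psi-\Psi_{\rm out}=\omega_vF(v)^2$. Hence $\int_T\Psi'=\sum_v\omega_vF(v)^2$, and integrating \eqref{eq:key} proves the claim.
\end{proof}

\subsection{Proofs of the Main Theorems}

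\begin{proof}[Proof of Theorem \ref{thm:tree}]
By Lemma \ref{lem:embed} and Proposition \ref{prop:neg}, $\I(D)$ is closed, nonempty, and bounded above. Let $\kappa\in\I(D)$. The diameter condition holds strictly at $\kappa$. If $\Gamma_\kappa\succ0$, the same is true at all nearby curvatures. Otherwise, Proposition \ref{prop:pos} shows that the linear map $b\mapsto G(x_0)$ is injective on $\ker\Gamma_\kappa$, so the zero eigenvalue is simple. Its derivative in $\kappa$ is negative, by Lemma \ref{lem:deriv} and Proposition \ref{prop:ineq}. The test matrix is then positive definite just below $\kappa$ and has a negative eigenvalue just above $\kappa$.

In both cases $\I(D)$ contains a left neighborhood of $\kappa$. Being closed, it is a half-line $(-\infty,\kappa_c]$. The same two cases show that $\Gamma_\kappa$ has rank $K-1$ below $\kappa_c$ and rank $K-2$ at $\kappa_c$.

Now let $D$ be any distance matrix with $\I(D)$ unbounded. Hyperbolic space is Gromov hyperbolic, so there is an absolute constant $c_0$ such that any four points of any $\M^p(-s^2)$ satisfy
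\[
d_{ij}+d_{kl}\le\max(d_{ik}+d_{jl},\,d_{il}+d_{jk})+c_0/s.
\]
Letting $s\to\infty$ removes the last term. By \citet{buneman}, a finite metric space satisfying the resulting inequality is a subset of a metric tree. Take the smallest subtree containing the points, so that all its leaves are among them.

If every point is a leaf, we are done. Otherwise some point $x$ is not a leaf. Fix an embedding in some $\M^p(\kappa)$. Points $y,z$ in different branches at $x$ satisfy $d(y,z)=d(y,x)+d(x,z)$, so they lie in opposite directions from $x$. Hence there are exactly two branches, and all the points of one branch lie in a single direction. The points therefore form a subset of a line.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
By Lemma \ref{lem:embed}, $\I(D)$ is defined by finitely many non-strict inequalities on entire functions of $\kappa$. Each function is identically zero or has finitely many zeros in any compact interval. So a bounded identified set is a finite union of compact intervals. A subset of a line has identified set $(-\infty,\pi^2/\max d_{ij}^2]$. By Theorem \ref{thm:tree}, every other unbounded identified set is a half-line too.

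Conversely, Algorithm \ref{alg} realizes every nonempty finite union of compact intervals, with the stated size and dimensions. The center and leaves of a three-edge star realize the empty set, since three directions cannot be pairwise opposite. To realize $(-\infty,c]$, take a small equilateral triangle in $\M^2(c)$, with circumradius $r$ and side $2\ell<2r$, together with its center. These four points are isometric to the leaves of a star with edges $\ell,\ell,\ell,r-\ell$. They embed in dimension $2=K-2$ at curvature $c$, so $\kappa_c=c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
Let $f(u)=\cos\sqrt u$. For every $k\ge0$,
\[
(-1)^kf^{(k)}(\tfrac12)=\sum_{j\ge0}\Big(-\frac12\Big)^j\frac{(k+j)!}{j!\,(2k+2j)!}>0,
\]
because the terms alternate in sign and decrease in size. On the sphere of radius $1/2$ in $\R^p$, the kernel $\cos|z-z'|=f(\frac12-2z\cdot z')$ is therefore a power series in $z\cdot z'$ with positive coefficients. Such a kernel is positive semidefinite \citep{schoenberg42}. It is positive definite on distinct points, since a null vector would annihilate every polynomial. So any $K$ distinct points of this sphere, with their Euclidean distances, have $\Gamma_1\succ0$.

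Since $K\ge\binom{p+2}2$, we can perturb them within $\R^p$ so that no nonzero polynomial of degree at most two vanishes on them, while keeping $\Gamma_1\succ0$ and the diameter below $\pi$. Call the points $z_0,\dots,z_{K-1}$ and translate so that $z_0=0$. There are then $b_1,\dots,b_{K-1}$ with $\sum b_iz_i=0$ and $\sum b_iz_iz_i^\top=I_p$. Expanding \eqref{eq:gram} gives
\[
6\,\partial_\kappa(\Gamma_\kappa)_{ij}\big|_{\kappa=0}=(z_i\cdot z_j)^2-|z_i|^2|z_j|^2-(z_i\cdot z_j)(|z_i|^2+|z_j|^2).
\]
Hence $b^\top(\partial_\kappa\Gamma_\kappa)b=(p-p^2)/6<0$ at $\kappa=0$.

For $\kappa_0\le0$, regard the $z_i$ as tangent vectors at a point of $\M^p(\kappa_0)$. Let $D(\kappa_0)$ be the distance matrix of their images under the exponential map. Then $\Gamma_{\kappa_0}(D(\kappa_0))$ is the Gram matrix of the vectors $z_i\sn_{\kappa_0}(|z_i|)/|z_i|$. It has the null vector $b(\kappa_0)$ with entries $b_i|z_i|/\sn_{\kappa_0}(|z_i|)$. Put
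\[
\psi(\kappa,\kappa_0)=b(\kappa_0)^\top\,\Gamma_\kappa(D(\kappa_0))\,b(\kappa_0).
\]
We have $\psi(\kappa_0,\kappa_0)=0$, and $\partial_\kappa\psi<0$ near $(0,0)$ by continuity. So $\psi(0,\kappa_0)<0$ for all $\kappa_0<0$ close to zero. For these $\kappa_0$, the matrix $\Gamma_0(D(\kappa_0))$ has a negative eigenvalue, $\Gamma_1(D(\kappa_0))$ is positive definite, and the diameter is below $\pi$. All three conditions persist on an open set of configurations in $\M^p(\kappa_0)$. On that set, $1\in\I(D)$ and $0\notin\I(D)$.

Finally, multiply all distances by $\sqrt{\kappa_0/\kappa^\star}$. This turns $\M^p(\kappa_0)$ into $\M^p(\kappa^\star)$ and preserves the signs of the curvatures in $\I(D)$. As $\kappa_0\to0$, the configurations become small enough to be moved into any given ball.
\end{proof}

\end{document}
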